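\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{A Sharp Second-Order Term for a Class of Finite-Field Multi-Way Relay Channels with Arbitrary Message Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many channel uses are needed to exchange messages over the finite-field multi-way relay channel, where each message may be known to any set of users. For pairwise sharing, the capacity theorem of Ong, Johnson, and Kellett shows that messages of sizes $m\bR$, with $\bR$ on the boundary of the capacity region, need $m+o(m)$ uses. We construct a scheme that needs $m+(1+o(1))\sqrt{m\log m/(2C)}$ uses, where $C$ is the uplink capacity. It works for any noise and any finite downlink, provided that some user demands a rate below $C$ and that the downlink constraints of all such users are slack. We then prove a converse with the same coefficient, for every error probability in $(0,1)$ and for encoders that use feedback. The converse assumes that the uplink noise has full support, that some user has demand and downlink capacity both equal to $C$, and that the other outputs are physically degraded versions of this user's output.
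\end{abstract}

\section{Introduction}

In the finite-field multi-way relay channel, several users who cannot hear one another wish to learn all of one another's messages. A relay observes the sum of their inputs and a noise symbol over a finite field, and it answers through an arbitrary broadcast channel.

Ong, Johnson, and Kellett found the capacity region for independent messages in \cite{ojk11}. Three users with shared messages were treated in \cite{oljk13}, and a class of correlated sources in \cite{ongtimo}. Our starting point is the main theorem of \cite{ojk13}, which allows any number of users and lets each message be known to one or two of them. It states that a rate tuple $\bR$ lies in the capacity region if and only if, for some relay input distribution,
\begin{equation}
R^\Sigma_a\le\min\{C,\,I(X_0;Y_a)\}\quad\text{for every user }a. \label{eq:region}
\end{equation}
Here $C$ is the uplink capacity, and $R_a^\Sigma$ is the total rate of the messages that user $a$ lacks.

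This is a first-order statement: if $\bR$ is on the outer boundary of the region, messages of sizes $m\bR$ need $m+o(m)$ channel uses. For a single link, the $o(m)$ term is $O(\sqrt m)$ and is governed by the dispersion and the error probability \cite{ppv10}. Less is known for relay networks. Fong and Tan proved a strong converse for networks with a tight cut-set bound \cite{fongtan-strong}, and they bounded the second-order term of the Gaussian degraded relay channel \cite{fongtan-relay}. Error exponents for physical-layer network coding were studied in \cite{ullah}. We are not aware of an earlier determination of the second-order coefficient when a noisy uplink and the downlink have equal capacity.

In this paper, we determine this coefficient for a class of such channels, and we allow any sharing pattern. The required number of channel uses is
\begin{equation}
m+(1+o(1))\sqrt{\frac{m\log m}{2C}}. \label{eq:answer}
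\end{equation}
The second term does not depend on the error probability, the dispersions, or the number of users. The class is specified in Theorem~\ref{thm:main}. It contains every channel whose uplink noise has full support and whose users see a common downlink output of capacity $C$. For these channels, \eqref{eq:answer} holds at every outer boundary point at which the users' demands are not all equal.

\subsection{A Challenge: To Keep Both Hops Busy}

The following informal count explains \eqref{eq:answer}. The relay must forward while it is still receiving, so it decodes packets that last roughly $\sqrt m$ uses. Such a packet becomes decodable at a random time, with a spread of about $m^{1/4}$. Unless this time is reported to a sender, the uplink is wasted. A report contains $\frac14\log m$ nats, and so it occupies $\theta=\log m/(4C)$ downlink uses. Each report puts the downlink $\theta$ uses further behind, and this lag lets the next packet be $\theta$ uses longer. Packets of lengths $\theta,2\theta,\dotsc,B\theta$ have total length about $m$ when $B\theta=\sqrt{2m\theta}$, which is the second term of \eqref{eq:answer}.

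Two difficulties arise in turning this count into a proof. (i) Protecting the relay's decisions and reports against errors normally costs a further multiple of $\log m$ per packet. We remove this cost by using payload, rather than redundancy, for the protection. (ii) The converse must cover relays that decode nothing. We show that forwarding a substantial amount of fresh information, in any form, either wastes the uplink or puts about $\frac14\log m$ nats of noise information on the downlink.

The scheme builds on functional-decode-forward \cite{ojk11,ojk13}, random linear network coding \cite{ho}, stop-feedback codes \cite{ppv11}, tree codes \cite{forney}, and broadcasting with receiver side information \cite{tuncel}. Letting a sender verify a tentative decision follows \cite{yamamoto}, and signaling only the rejections follows \cite{kudryashov,draper}. The converse combines the expansion of small sets under noise \cite{ahlswede,diaconis} with a chain argument in the spirit of Lubell \cite{lubell}. Reverse hypercontractivity was used for first-order relay converses in \cite{liu}.

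\section{Main Results}

\subsection{Channel Model}

There are users $1,\dotsc,L$, with $L\ge2$, and a relay $0$. Logarithms are natural. The uplink is
\begin{equation}
Y_0=X_1+\dotsb+X_L+N_0
\end{equation}
over the field $\Fq$, where $N_0$ has law $p_N$. We assume that $C\triangleq\log q-H(N_0)>0$. The downlink is a channel $p(y_1,\dotsc,y_L|x_0)$ with finite alphabets, and $C_a\triangleq\max_{p(x_0)}I(X_0;Y_a)$. The two links are memoryless, have independent noises, and operate simultaneously.

Fix rates $\bR=(R_{\mathcal I})$, one for each nonempty proper subset $\mathcal I$ of the users. The message $W_{\mathcal I}$ is uniform on $\lceil e^{mR_{\mathcal I}}\rceil$ values and is known to the users in $\mathcal I$. The messages are independent. The model of \cite{ojk13} is the case $R_{\mathcal I}=0$ for $|\mathcal I|>2$. Each user $a$ wants all the messages that it lacks, so its \emph{demand} is
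\begin{equation}
R_a^\Sigma\triangleq\sum_{\mathcal I:\,a\notin\mathcal I}R_{\mathcal I}.
\end{equation}

\subsection{Results}

Codes are defined as in \cite{ojk13}. The input $X_i[t]$ of node $i$ at time $t$ is a function of its messages, if any, and of $Y_i[1],\dotsc,Y_i[t-1]$. After $n$ uses, each user decodes from its outputs and its messages. Let $n^*(m,\epsilon)$ be the least $n$ for which some code makes all users correct with probability at least $1-\epsilon$.

Write $G=(Y_1,\dotsc,Y_L)$. Let $\chi_a$ be the largest $\chi\in[0,1]$ such that
\begin{equation}
D(p_{Y_a|X_0=x}\|p_{Y_a})\ge\chi\,D(p_{G|X_0=x}\|p_G) \label{eq:chi}
\end{equation}
for every distribution of $X_0$ and every $x$ in its support. We call the downlink \emph{degraded from user $a$} if its law factors as $p(y_a|x_0)\,p(g|y_a)$. The two divergences in \eqref{eq:chi} are then equal, so $\chi_a=1$.

\begin{theorem}\label{thm:main}
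Fix the channel, $\bR$, and $\epsilon\in(0,1)$, and let $m\to\infty$.
\begin{enumerate}
\item Suppose that $R_c^\Sigma\le C$ for every user $c$, with strict inequality for at least one user. Suppose also that, for some $p(x_0)$, every user $c$ satisfies
\begin{equation}
R_c^\Sigma<I(X_0;Y_c)\ \text{ or }\ R_c^\Sigma=I(X_0;Y_c)=C. \label{eq:hyp}
\end{equation}
Then
\[
n^*(m,\epsilon)\le m+(1+o(1))\sqrt{\frac{m\log m}{2C}}.
\]
\item Suppose that $p_N$ has full support, and that $R_a^\Sigma=C_a=C$ for some user $a$. Then
\[
n^*(m,\epsilon)\ge m+(\sqrt{\chi_a}-o(1))\sqrt{\frac{m\log m}{2C}}.
\]
\end{enumerate}
Hence, if both sets of hypotheses hold and the downlink is degraded from user $a$, then $n^*(m,\epsilon)$ is given by \eqref{eq:answer}.
\end{theorem}

Choosing a capacity-achieving $p(x_0)$ gives the following special case.

\begin{corollary}
Suppose that $p_N$ has full support, that $Y_1=\dotsb=Y_L$, and that $C_1=C$. Then $n^*(m,\epsilon)$ is given by \eqref{eq:answer} whenever $\min_cR_c^\Sigma<\max_cR_c^\Sigma=C$.
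\end{corollary}

For two users, the corollary covers the whole outer boundary of the square $[0,C]^2$ except the corner $(C,C)$.

\begin{remark}
Part 1) contains the direct half of \cite[Thm.~1]{ojk13} and extends it to every sharing pattern. Indeed, if \eqref{eq:region} holds strictly, we can apply part 1) to a slightly larger multiple of $\bR$.
\end{remark}

Section~\ref{sec:scheme} describes the scheme, and Section~\ref{sec:proof} proves the theorem. Throughout, $m$ is large and
\[
\lambda\triangleq\log m,\qquad \sigma\triangleq\sqrt{m\lambda},\qquad \delta\triangleq\sqrt m\,\lambda^{1/16}.
\]
Thus $\sqrt m=o(\delta)$ and $\delta=o(\sigma)$.

\section{The Construction of a Coding Scheme with Low-Cost Acknowledgments}\label{sec:scheme}

Assume the hypotheses of part 1). Fix $p(x_0)$ as in \eqref{eq:hyp}, and put $I_c=I(X_0;Y_c)$, which is positive for every $c$. Fix a user $b$ with $R_b^\Sigma<C$. Only this user will make use of feedback.

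\subsection{Constructing the Packets to be Decoded by the Relay}

For a sufficiently large constant $k_0\ge3/C$, let
\begin{align*}
Q&=2\lceil m^{1/4}\lambda\rceil, & \theta&=\lceil C^{-1}\log Q\rceil, & k&=\lceil k_0\lambda\rceil,\\
h&=\lceil\sqrt m\,\lambda^{1/8}\rceil, & d_0&=\lceil\sqrt m\,\lambda^{1/4}\rceil.
\end{align*}
Let $B$ be the largest integer with $Bd_0+\theta\binom B2\le m$, and let $d_1$ be the least integer with $Bd_1+\theta\binom B2\ge m$. Put
\[
d_j=d_1+(j-1)\theta,\qquad D_j=d_1+\dotsb+d_j,
\]
and $D_0=0$. Then $d_1\sim d_0$, $B\sim\sqrt{2m/\theta}$, and $m\le D_B<m+B$. Since $\theta\sim\lambda/(4C)$, the code length
\begin{equation}
n\triangleq D_{B+1}+2h=m+(1+o(1))\sqrt{m\lambda/(2C)} \label{eq:length}
\end{equation}
is as required. We also put $E=\lfloor Be^{-\sqrt\lambda/2}\rfloor$, and note that
\[
k(Q+E)=o(\sqrt m),\quad B\sqrt\lambda=O(\sqrt m),
\]
that $\delta=o(h)$, and that $h=o(d_1)$.

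Represent each $W_{\mathcal I}$ by $B$ parts, the $j$th having $\lceil d_jR_{\mathcal I}/\log q\rceil$ field symbols. We write $|\cdot|$ for the length of a vector.

\begin{proposition}\label{prop:function}
For each $j$, there are a linear function $\bu_j$ of all the $j$th parts and a linear function $\bv_j$ of the $j$th parts known to user $b$, with
\begin{align*}
|\bu_j|&=\lceil d_jR_b^\Sigma/\log q\rceil+2^L+L+1,\\
|\bv_j|&=\lceil d_j(C-R_b^\Sigma)/\log q\rceil,
\end{align*}
such that every user can recover all the $j$th parts from its own messages and the \emph{packet} $\bff_j\triangleq(\bu_j,\bv_j)$.
\end{proposition}

\begin{IEEEproof}
Choose both functions uniformly at random. User $c$ lacks at most $d_jR_c^\Sigma/\log q+2^L$ symbols. Consider a nonzero difference vector supported on these symbols.

If it involves a symbol known to $b$, it is mapped to zero with probability $q^{-|\bff_j|}$. There are at most $q^{|\bff_j|-L-1}$ such vectors. Otherwise it is supported on symbols that $b$ lacks, and it is mapped to zero with probability $q^{-|\bu_j|}$. There are at most $q^{|\bu_j|-L-1}$ such vectors. Over all users, the failure probability is at most $2Lq^{-L-1}<1$.
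\end{IEEEproof}

The first two segments of $\bv_j$, each of length $\lceil kC/\log q\rceil$, are called the \emph{check} and the \emph{key} of packet $j$. Each ranges over a set of size $A$, where $A\ge e^{kC}\ge m^3$ and $\log A=O(\lambda)$. The rest of $\bff_j$ is its \emph{body}. Packets $0$ and $B+1$ are fixed dummies.

\subsection{The Uplink}

The \emph{core} of packet $j\le B$ is the fixed interval $D_{j-1}+h<t\le D_j-h$. Let $\boldsymbol\alpha_{j,t}$ and $\boldsymbol\beta_{j,t}$ be independent uniform vectors, known to all nodes.

Assign each message to one of the users who know it. This writes $\bu_j$ as a sum of $L$ terms, one for each user. In the core of packet $j$, each user sends the inner product of its term with $\boldsymbol\alpha_{j,t}$. Outside the cores, this contribution is zero.

User $b$ also \emph{allots} channel uses to packets. If use $t$ is allotted to packet $j$, it adds $\langle\boldsymbol\beta_{j,t},\bv_j\rangle$ to its input. Provided that every core is allotted to its own packet, the inputs in such a use sum to
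\[
s_t(\bff_j)=\langle\boldsymbol\beta_{j,t},\bv_j\rangle+\mathbf 1\{t\in\text{core }j\}\langle\boldsymbol\alpha_{j,t},\bu_j\rangle .
\]
The \emph{score} of a candidate $\bff$ over a set of these uses is $\sum_t\log[q\,p_N(Y_0[t]-s_t(\bff))]$.

The packets are handled in order, each in two phases. In the \emph{main phase} of packet $j$, consecutive uses are allotted to it until it has received $d_j-Q/2$ uses in total. Its \emph{polling phase} then consists of \emph{polls} of $3k+1$ uses, shown in Table~\ref{tab:poll}. The first use of a poll is allotted to packet $j$. The other uses are allotted to packet $j+1$, unless they carry a rejection word.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{4pt}
\caption{One Poll for Packet $j$}
\label{tab:poll}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
number of uses & $1$ & $k$ & $k$ & $k$\\
\hline
uplink & $j$ & $j+1$ & $j+1$ & $j+1$ or rejection\\
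\hline
downlink, no proposal & regular & regular & regular & regular\\
\hline
downlink, proposal & regular & marker & check word & regular\\
\hline
\end{tabular}
\end{table}

After the first use of a poll, the relay \emph{lists} every candidate not listed before whose
\begin{align}
\text{total score}&\ge|\bff_j|\log q+\sqrt\lambda,\ \text{ and whose} \label{eq:total}\\
\text{core score}&\ge|\bu_j|\log q+3\lambda. \label{eq:core}
\end{align}
It then \emph{proposes} the earliest listed candidate that it has not yet proposed, if there is one, breaking ties lexicographically. The margin in \eqref{eq:total} is small, so some proposals will be wrong.

\subsection{The Downlink}

Each downlink use has a \emph{label}. If the label at time $t$ is $\ell$, the relay sends $x(t,\ell)$. These symbols are drawn independently from $p(x_0)$ and are known to all nodes. Labels of different kinds are distinct.

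A proposal for packet $j$ occupies two words of $k$ uses. The label of each word contains $j$ and the starting time of the poll. The label of the first word, the \emph{marker}, also contains the key of packet $j-1$. The label of the second, the \emph{check word}, also contains the check of the candidate.

All other downlink uses are \emph{regular}, and they are grouped into \emph{rounds}. Round $0$ has $d_1+h-2k$ regular uses. Round $j$ has $d_{j+1}-2k$ regular uses for $1\le j\le B$, and round $B+1$ lasts until time $n$. A round starts with its first regular use and ends when the next round starts. A regular label in round $j\le B$ consists of all earlier labels together with the body of packet $j$. In round $B+1$, the label is the whole record, defined in Section~\ref{sec:records}.

User $b$ knows the keys and the true checks. In each poll it therefore knows the marker, and also the check word of a correct proposal. It \emph{detects} a word $(x_t)$ if
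\[
\sum_t\log\frac{p(Y_b[t]\,|\,x_t)}{p(Y_b[t])}\ge3\lambda .
\]
If it detects both words, it ends the polling phase after this poll. If it detects the marker but not the check word, it sends a \emph{rejection word} $(z_t)$ in the last $k$ uses of the poll. The symbols $z_t$ are independent, uniform on $\Fq$, and known to the relay.

After a proposal, the relay detects a rejection if $\sum_t\log[q\,p_N(Y_0[t]-z_t)]\ge3\lambda$. If it detects none, it adopts the candidate as $\bff_j$ and ends the polling phase.

\subsection{Some Properties of the Labels}\label{sec:records}

Consider a run in which every polling phase ends with the correct proposal. The \emph{index} of a proposal is the number of earlier polls in the same phase that had no proposal. The \emph{record} of the run consists of
\begin{itemize}
\item the packets $\bff_1,\dotsc,\bff_B$,
\item the indices of the $B$ correct proposals, and
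\item the ordered list of wrong proposals, each given by its packet number, index, and check.
\end{itemize}
A record determines the position of every poll, and hence every label.

We call a record \emph{valid} if all indices are below $Q$, there are at most $E$ wrong proposals, and the proposals for each packet $j$ lie in round $j-1$. Counting uses shows that round $j\ge1$ of a valid record starts at a time $t_j$ with $|t_j-D_j-h|\le2k(E+1)$. Therefore
\begin{equation}
n-t_j+1\ge\sum_{i=j}^B(d_i+\theta)+h-o(\sqrt m). \label{eq:suffix}
\end{equation}
The number of possible lists of wrong proposals is at most
\begin{equation}
(1+BQA)^E=e^{o(\sqrt m)}. \label{eq:lists}
\end{equation}

\begin{proposition}\label{prop:labels}
Let $\omega\ne\omega'$ be valid records, and let $t_1,\dotsc,t_{B+1}$ refer to $\omega$. There is a $j\in\{1,\dotsc,B+1\}$ with the following properties.
\begin{enumerate}
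\item[(i)] The records agree on packets $1,\dotsc,j-1$ and on the indices of their correct proposals, except possibly for the key of packet $j-1$.
\item[(ii)] From time $t_j$ on, their labels agree only on whole markers and whole check words.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The labels differ at $t_{B+1}$. Let $j\ge1$ be least such that they differ at $t_j$. Every later regular label of $\omega$ contains either its label at $t_j$ or the whole record. Labels of words contain their starting times, so two words agree entirely or not at all. This gives (ii).

If $j>1$, the labels agree at $t_{j-1}$, and so they agree at all earlier times. These labels show the bodies of packets $1,\dotsc,j-1$ and all proposals for these packets. The last proposal for a packet is the correct one. The proposals thus give the checks and indices up to packet $j-1$, and the keys up to packet $j-2$. This gives (i).
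\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{The Converse}

Assume the hypotheses of part 2), and write $\chi=\chi_a$. Fix a real number $\beta<\sqrt{\chi C/2}$, and take any codes of length $n=\lfloor m+\beta\sigma/C\rfloor$. We show that the probability that user $a$ decodes correctly tends to zero. This proves part 2), because shorter codes can be padded.

Fix the messages known to user $a$ at the value that maximizes its probability of success. The remaining messages form a variable $W$, uniform on a set $\cW$ with
\begin{equation}
\log|\cW|\ge mC\ge nC-\beta\sigma. \label{eq:size}
\end{equation}
Write $U_i=Y_0[i]$ and $Z_i=Y_a[i]$, and let $G_i$ be the tuple of all downlink outputs at time $i$. Superscripts denote initial segments. The sum of the users' inputs is a function $\xi_i(W,G^{i-1})$, and the relay's input is a function $x_i(U^{i-1})$. The joint law is
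\begin{multline}
P(w,u^t,g^t)=\frac1{|\cW|}\prod_{i\le t}p_N\big(u_i-\xi_i(w,g^{i-1})\big)\\
\times\prod_{i\le t}p\big(g_i\,|\,x_i(u^{i-1})\big). \label{eq:law}
\end{multline}
Conditional laws given null events are chosen arbitrarily.

We track three quantities, all equal to zero at $t=0$:
\begin{align*}
\Gamma_t&=\log\Big[\frac{q^t}{|\cW|}\sum_w\prod_{i\le t}p_N\big(U_i-\xi_i(w,G^{i-1})\big)\Big],\\
K_t&=\sum_{i\le t}\log\frac{p(G_i\,|\,X_0[i])}{P(G_i\,|\,W,G^{i-1})},\\
\Lambda_t&=tC-\log\big[|\cW|\,P(W|Z^t)\big].
\end{align*}
They measure the waste on the uplink, the noise information sent on the downlink, and the lag of user $a$, respectively.

A \emph{window} is an interval $(s,t]$ of length $d=t-s$. Given $(U^s,G^s)$, let $\pi$ be the conditional law of $W$. Let $u$, $g$, and $\xi(w,g)$ denote the length-$d$ sequences in the window, and define
\begin{align*}
p(g\|u)&=\prod_{s<i\le t}p\big(g_i|x_i(u^{i-1})\big),\\
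\nu(g|w)&=\prod_{s<i\le t}P(g_i|w,g^{i-1}),\\
\bar p(g)&=q^{-d}\sum_up(g\|u),\qquad \phi_g(u)=\frac{p(g\|u)}{\bar p(g)}.
\end{align*}
The first three are probability distributions in $g$. The conditional law of the message and the window is
\begin{equation}
\pi(w)\,p_N^d\big(u-\xi(w,g)\big)\,p(g\|u), \label{eq:windowlaw}
\end{equation}
and we have
\begin{align}
e^{\Gamma_t-\Gamma_s}&=q^d\sum_{w'}\pi(w')\,p_N^d\big(u-\xi(w',g)\big), \label{eq:dGamma}\\
e^{K_t-K_s}&=p(g\|u)/\nu(g|w). \label{eq:dK}
\end{align}
Let $\Phi_{s,t}$ be the realized value of $\log\phi_g(u)$. It measures how much the relay forwards about what it has heard within the window.

We say that a statement holds \emph{on success} if the probability that user $a$ decodes correctly while the statement fails tends to zero. It suffices to show that a false statement holds on success.

\begin{lemma}\label{lem:book}
The negative parts of $\Gamma_t-\Gamma_s$ and $K_t-K_s$ have mean at most $1$. Moreover, on success, the following hold simultaneously for all $0\le s\le t\le n$:
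\begin{gather}
\Gamma_t-\Gamma_s\ge-\delta,\qquad K_t-K_s\ge-\delta, \label{eq:mono}\\
\Gamma_n\le\beta\sigma+O(\delta), \label{eq:waste}\\
\Lambda_t\le\beta\sigma-\chi(K_n-K_t)+O(\delta), \label{eq:lag}\\
\Phi_{s,t}\ge(t-s)C-\Lambda_t-O(\delta). \label{eq:fresh}
\end{gather}
\end{lemma}

\begin{IEEEproof}
If a random variable $V$ has law $P$, and $P'$ is any other law, then
\begin{equation}
\Pr\{P(V)\le e^{-x}P'(V)\}\le e^{-x}. \label{eq:LR}
\end{equation}
With $x=\delta$, this bound allows a union bound over all $s$ and $t$.

The law of $(U^t,G^t)$ is $q^{-t}e^{\Gamma_t}\prod_ip(g_i|x_i)$. Apply \eqref{eq:LR} to it, with $P'$ obtained by making the uplink outputs uniform after time $s$. The likelihood ratio is $e^{\Gamma_t-\Gamma_s}$. Next apply \eqref{eq:LR} to \eqref{eq:windowlaw}, with $P'$ obtained by replacing $p(g\|u)$ by $\nu(g|w)$. The ratio is $e^{K_t-K_s}$. This proves the first assertion and \eqref{eq:mono}.

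By Bayes' rule and Kolmogorov's maximal inequality, with probability tending to one we have, for all $t$,
\begin{align}
\log\big[|\cW|P(W|U^t,G^t)\big]&=\sum_{i\le t}\log[q\,p_N(N_0[i])]-\Gamma_t\nonumber\\
&=tC-\Gamma_t+O(\delta). \label{eq:bayes}
\end{align}
The probability that a guess is correct and has posterior probability below $e^{-\delta}$ is at most $e^{-\delta}$. So, on success, both $P(W|U^n,G^n)$ and $P(W|Z^n)$ are at least $e^{-\delta}$. With \eqref{eq:size}, this gives \eqref{eq:waste} and $\Lambda_n\le\beta\sigma+\delta$.

For \eqref{eq:lag}, we start from
\[
\Lambda_n-\Lambda_t=(n-t)C-\sum_{i>t}\log\frac{P(Z_i|W,Z^{i-1})}{P(Z_i|Z^{i-1})}.
\]
Let $r$ be the capacity-achieving output law of the channel to user $a$, so that $D(p_{Y_a|X_0=x}\|r)\le C$ for all $x$ \cite[Thm.~4.5.1]{gallager}. By \eqref{eq:LR}, with probability tending to one, replacing the numerators by $P(Z_i|W,G^{i-1})$ and the denominators by $r(Z_i)$ decreases the sum by at most $2\delta$. Hence
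\[
\Lambda_n-\Lambda_t-\chi(K_n-K_t)\ge\sum_{i>t}(C-\zeta_i)-2\delta,
\]
where
\[
\zeta_i=\log\frac{P(Z_i|W,G^{i-1})}{r(Z_i)}+\chi\log\frac{p(G_i|X_0[i])}{P(G_i|W,G^{i-1})}.
\]
Condition on $(W,U^{i-1},G^{i-1})$, which fixes $x=X_0[i]$. Let $p_{Y_a}$ and $p_G$ be the output laws induced by the law of $X_0[i]$ given $(W,G^{i-1})$ alone. The conditional mean of $\zeta_i$ is
\begin{multline*}
D(p_{Y_a|X_0=x}\|r)-D(p_{Y_a|X_0=x}\|p_{Y_a})\\
+\chi D(p_{G|X_0=x}\|p_G),
\end{multline*}
which is at most $C$ by \eqref{eq:chi}. The second moments of the $\zeta_i$ are uniformly bounded, because $\sum_yp(y)\log^2p(y)$ is bounded over all laws on a finite alphabet. The maximal inequality for martingales now gives $\sum_{i>t}(C-\zeta_i)\ge-\delta$ for all $t$, with probability tending to one. This proves \eqref{eq:lag}.

Finally, apply \eqref{eq:LR} to \eqref{eq:windowlaw} with
\[
P'=\bar p(g)\,P(w|z^t)\,p_N^d\big(u-\xi(w,g)\big).
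\]
This gives $\Phi_{s,t}\ge\log[P(W|Z^t)/\pi(W)]-\delta$. Together with \eqref{eq:bayes} and $\Gamma_s\ge-\delta$, it yields \eqref{eq:fresh}.
\end{IEEEproof}

Fix $\eta\in(0,\frac14)$. We call a window \emph{cheap} if
\begin{equation}
\Phi_{s,t}\ge\eta\sigma,\ \ \Gamma_t-\Gamma_s\le\lambda^2,\ \ |K_t-K_s|\le(\tfrac14-\eta)\lambda. \label{eq:cheap}
\end{equation}
The next lemma, proved in Appendix~\ref{app}, is the source of the coefficient.

\begin{lemma}\label{lem:cheap}
Suppose that $p_N$ has full support and that $d=\Theta(\sigma)$. The probability that a given window of length $d$ is cheap tends to zero, uniformly over the code and the position of the window.
\end{lemma}

We now complete the converse. If $\beta<0$, then \eqref{eq:mono} and \eqref{eq:lag} already contradict $\Lambda_0=0$. So let $\beta\ge0$. Since $\beta^2<\chi C/2$, we can choose $\eta$, and then an integer $J$, such that $\gamma\triangleq\chi C(\frac14-\eta)$ satisfies
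\begin{equation}
(\beta+2\eta)^2+\frac{\gamma^2}{4J\eta^2}<2\gamma. \label{eq:choice}
\end{equation}
Put $n_i=\lfloor in/J\rfloor$ and $\beta_J=\beta$. As long as $i\ge1$ and $\beta_i\ge0$, put
\[
\beta_{i-1}=\beta_i-\frac{\gamma}{J(\beta_i+2\eta)}.
\]
Each step decreases $(\beta_i+2\eta)^2$ by at least $2\gamma/J-\gamma^2/(4J^2\eta^2)$. By \eqref{eq:choice}, the recursion therefore reaches a negative $\beta_i$.

We claim that, for each $\beta_i$ so defined, on success
\begin{equation}
\beta\sigma-\chi(K_n-K_{n_i})\le\beta_i\sigma+o(\sigma). \label{eq:induction}
\end{equation}
By \eqref{eq:mono} and \eqref{eq:lag}, this implies that
\begin{equation}
\Lambda_t\le\beta_i\sigma+o(\sigma)\quad\text{for all }t\le n_i. \label{eq:lagi}
\end{equation}
For the negative $\beta_i$, this contradicts $\Lambda_0=0$. So only the claim remains to be proved.

The claim is trivial for $i=J$. Suppose that it holds for some $i\ge1$ with $\beta_i\ge0$. Pack $(n_{i-1},n_i]$ with consecutive windows of length $d=\lceil(\beta_i+2\eta)\sigma/C\rceil$. Their number $M$ satisfies
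\begin{equation}
M\lambda\sim\frac{C\sigma}{J(\beta_i+2\eta)}. \label{eq:M}
\end{equation}
The following statements hold on success.
\begin{itemize}
\item Every window has $\Phi_{s,t}\ge\eta\sigma$, by \eqref{eq:fresh} and \eqref{eq:lagi}.
\item The negative parts of the window increments of $\Gamma$ and $K$ sum to at most $\delta$. This follows from Lemma~\ref{lem:book} and Markov's inequality, as $M=o(\delta)$.
\item Consequently, by \eqref{eq:mono} and \eqref{eq:waste}, only $O(\sigma/\lambda^2)=o(M)$ windows have $\Gamma_t-\Gamma_s>\lambda^2$.
\item Only $o(M)$ windows are cheap, by Lemma~\ref{lem:cheap} and Markov's inequality.
\end{itemize}
Thus all but $o(M)$ windows have $|K_t-K_s|>(\frac14-\eta)\lambda$. Using the second statement, and \eqref{eq:mono} for the leftover interval, we obtain
\[
K_{n_i}-K_{n_{i-1}}\ge(\tfrac14-\eta)M\lambda-o(\sigma).
\]
With \eqref{eq:M}, this gives \eqref{eq:induction} for $i-1$. Part 2) is proved.

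\subsection{Achievability}

We show that the random code of Section~\ref{sec:scheme} has vanishing error probability, uniformly over the messages. Some realization of the code then proves part 1), by \eqref{eq:length}.

Define the \emph{ideal run} by letting every detection test report truthfully whether its word was sent. We halt the ideal run as soon as a core fails to lie in the main phase of its packet, or $Q$ polls of a phase pass without the true packet being listed, or a wrong candidate with the true check is listed. The uplink part of the ideal run is independent of the downlink symbols and of the downlink noise. We show that, with probability tending to one,
\begin{enumerate}
\item the ideal run is not halted and has a valid record,
\item the actual run equals the ideal run, and
\item each user decodes the record.
\end{enumerate}
Each user then obtains its messages by Proposition~\ref{prop:function}.

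\subsection*{1) The ideal run is not halted and has a valid record}

The variables $\imath_t=\log[q\,p_N(N_0[t])]$ are i.i.d.\ and bounded, with mean $C$. They are the terms of the score of a true packet. We use three events, each of probability tending to one.

\emph{(E1)} We have $|\sum_{t\le T}\imath_t-TC|\le\delta$ for all $T\le2m$. This follows from Kolmogorov's inequality.

\emph{(E2)} For every $j$, the score of $\bff_j$ is below the threshold in \eqref{eq:total} after $d_j-Q/2$ terms, and above it after $d_j+Q/2$ terms. (If fewer uses are allotted, we continue the score with independent copies.)

A use is allotted before its noise is drawn, so these terms are i.i.d. The threshold is $d_jC+O(\sqrt\lambda)$, and $Q^2/d_j=\Omega(\lambda^{3/2})$. Hoeffding's inequality therefore bounds the failure probability of (E2) by $Be^{-\Omega(\lambda^{3/2})}$.

\emph{(E3)} At most $E$ wrong candidates are listed in total, and none of them has the true check.

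To see this, consider a candidate $(\bu,\bv)$ for packet $j$. If $\bv\ne\bv_j$, then $\langle\boldsymbol\beta_{j,t},\bv-\bv_j\rangle$ is uniform and independent of the past and of the noise. The exponential of the total score is thus a nonnegative martingale with mean one. By Ville's inequality, the candidate is listed with probability at most $q^{-|\bff_j|}e^{-\sqrt\lambda}$. Over all packets, the expected number of such listings is at most $Be^{-\sqrt\lambda}=o(E)$, and the expected number with the true check is at most $B/A$.

If $\bv=\bv_j$ and $\bu\ne\bu_j$, the same argument applies to the core score. By \eqref{eq:core}, the expected number of such listings is at most $Bm^{-3}$. Markov's inequality now gives (E3).

Assume (E1)--(E3). Let $T_j$ be the end of polling phase $j$, with $T_0=0$, and let $E_j$ be the number of wrong proposals in that phase. We show by induction that the run reaches $T_j$, that the phase has at most $Q+E$ polls, and that $|T_j-D_j|\le2\delta/C$.

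Suppose that this holds up to $j-1$. The main phase of packet $j$ starts at $T_{j-1}+1$ and lasts $d_j-o(\sqrt m)$ uses. It contains the core, because $\delta=o(h)$. By (E1), the core score of $\bff_j$ is at least $(d_j-2h)C-2\delta$. This meets \eqref{eq:core}, because $R_b^\Sigma<C$ and $h=o(d_j)$.

By (E2), $\bff_j$ is listed within $Q$ polls, and its score then exceeds the threshold by at most $\log q$. It is proposed at most $E_j$ polls later. So the phase has at most $Q+E$ polls, it ends before the next core, and the final score of $\bff_j$ is $d_jC+O(\sqrt\lambda+E_j)$.

All but $O(k(Q+E))$ of the first $T_j$ uses are allotted to packets $1,\dotsc,j$. Adding the final scores of these packets gives
\[
\sum_{t\le T_j}\imath_t=D_jC+O(\sqrt m).
\]
By (E1), $|T_j-D_j|\le2\delta/C$, which completes the induction.

Polls without a proposal occur only before $\bff_j$ is listed, so all indices are below $Q$. Polling phase $j$ lies within $O(\delta)$ of time $D_j$. By induction on $j$, round $j-1$ starts no later than $D_{j-1}+h+o(\sqrt m)$ and ends no earlier than $D_j+h-o(\sqrt m)$, so it contains this phase. The record is therefore valid, and the relay knows each packet before the round that carries its body.

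\subsection*{2) The actual run equals the ideal run}

Evaluate the actual tests on the ideal run. If the tested word was not sent, its symbols are independent of the outputs being tested. The exponential of the test statistic then has mean one, and a false detection has probability at most $e^{-3\lambda}=m^{-3}$.

If the word was sent, the statistic is a sum of $k$ bounded i.i.d.\ terms with mean $I_b$ or $C$. For $k_0$ large enough, Hoeffding's inequality bounds the probability of a miss by $m^{-3}$.

There are $O(m)$ tests. With probability tending to one, none of them errs, and the two runs coincide.

\subsection*{3) Each user decodes the record}

User $c$ considers the valid records whose packets are consistent with its own messages. It looks for the unique such record whose labels $(\ell_s)$ satisfy
\begin{equation}
\sum_{s=t}^n\log\frac{p(Y_c[s]\,|\,x(s,\ell_s))}{p(Y_c[s])}\ge(n-t+1)I_c-\delta \label{eq:decoder}
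\end{equation}
for all $t\le n$.

We work in the ideal run and condition on its valid record $\omega$. The summands of \eqref{eq:decoder} for $\omega$, denoted by $\jmath_s$, are then i.i.d.\ and bounded, with mean $I_c$. By Kolmogorov's inequality, $\omega$ passes with probability tending to one.

Now condition also on the transmitted and received symbols. Take a competitor $\omega'$, with $j$ as in Proposition~\ref{prop:labels}. Where its label differs from that of $\omega$, its symbol is independent of everything conditioned on. By Markov's inequality at $t=t_j$, it passes with probability at most
\begin{equation}
\exp\Big(-(n-t_j+1)I_c+\delta+\sum_{s\in\mathcal S(\omega')}\jmath_s\Big), \label{eq:pass}
\end{equation}
where $\mathcal S(\omega')$ is the set of times $s\ge t_j$ at which the labels agree.

For a given $j$, the competitor is specified by its list of wrong proposals, the key of packet $j-1$, and the packets $j,\dotsc,B$ with their indices. By \eqref{eq:lists}, the first two items can be chosen in $e^{o(\sqrt m)}$ ways. We sum \eqref{eq:pass} over these competitors, in each of the two cases of \eqref{eq:hyp}.

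\emph{Case $R_c^\Sigma<I_c$:} Packet $i$ and its index have at most $e^{d_iR_c^\Sigma+O(\lambda)}$ consistent values. Also, $|\mathcal S(\omega')|\le2k(B-j+1+E)$. By \eqref{eq:suffix}, the logarithm of the sum is at most
\[
\sum_{i=j}^B\big[d_i(R_c^\Sigma-I_c)+O(\lambda)\big]-hI_c+O(\delta)\le-hI_c/2 .
\]

\emph{Case $R_c^\Sigma=I_c=C$:} The wrong proposals of the two records contribute $O(kE)=o(\sqrt m)$ to the exponent in \eqref{eq:pass}. Let $\mathsf w$ range over the words of the correct proposals of $\omega$, and let $\jmath_{\mathsf w}$ be the sum of $\jmath_s$ over $\mathsf w$.

Each such word after $t_j$ carries a different key or check, which the competitor can choose in $A$ ways. Only one choice lets a correct proposal of the competitor agree with $\mathsf w$. Summing over the choices thus gives a factor of at most $A+e^{\jmath_{\mathsf w}}$ in place of $A$. The sum of \eqref{eq:pass} is therefore at most
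\[
e^{-(n-t_j+1)C+O(\delta)}\prod_{i=j}^B\big(Q\,q^{|\bff_i|}\big)\prod_{\mathsf w}\big(1+e^{\jmath_{\mathsf w}}/A\big).
\]
Since $A\ge e^{kC}$, the logarithm of each factor in the last product is at most $\log2+|\jmath_{\mathsf w}-kC|$, which has mean $O(\sqrt k)$. As $B\sqrt k=o(\delta)$, the product over all $2B$ words is at most $e^\delta$ with probability tending to one. Furthermore, $Q\,q^{|\bff_i|}\le e^{(d_i+\theta)C+O(1)}$. By \eqref{eq:suffix}, the sum is then at most $e^{-hC+O(\delta)}$.

In both cases, the total over the $B+1$ values of $j$ tends to zero. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions}

We have refined the capacity theorem of \cite{ojk13} to a sharp second-order term, for any sharing pattern, when the uplink noise has full support, the downlink is degraded from a user whose demand and capacity equal $C$, and the rates satisfy the hypotheses of part 1) of Theorem~\ref{thm:main}.

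We have not determined the coefficient outside these assumptions. If $\chi_a<1$, as can happen with independent downlink noises, our two bounds differ by the factor $\sqrt{\chi_a}$. If every user demands the full rate $C$, the lower bound still applies, but our scheme has no user who can verify the relay's proposals.

\appendices

\section{Cheap Windows Are Rare}\label{app}

We prove Lemma~\ref{lem:cheap}. For $\rho\in(0,1]$, let $T_\rho$ be the kernel on $\Fq^d$ that independently keeps each coordinate with probability $\rho$ and otherwise redraws it uniformly. It commutes with translations, and $T_\rho T_{\rho'}=T_{\rho\rho'}$.

We quote the hypercontractive inequality for this kernel \cite[Sec.~3]{diaconis}. There is a constant $c_q\in(0,1]$, depending only on $q$, with the following property. If $V$ is uniform on $\Fq^d$ and $V'\sim T_\rho(\cdot|V)$, then every $\psi\ge0$ satisfies
\begin{equation}
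\mathbb E[\psi(V)\psi(V')]\le\big(\mathbb E[\psi(V)^{\kappa}]\big)^{2/\kappa},\quad \kappa=1+\rho^{c_q}. \label{eq:hyper}
\end{equation}

\emph{A chain of noise vectors:} Let $\tau=\lambda^3/d$ and $r=\lfloor\sqrt d/\lambda^3\rfloor$, so that $r=m^{1/4+o(1)}$. Draw $N^{(0)}$ from $p_N^d$, and obtain $N^{(i+1)}$ from $N^{(i)}$ by applying $T_{1-\tau}$. Then $N^{(i)}$ has a product law $p_i^d$. For $i<r$ we have $i\tau\le d^{-1/2}$. Since $p_N$ has full support, it follows that $p_i/p_N=1+O(d^{-1/2})$, and hence that $d\,D(p_N\|p_i)=O(1)$.

Let $\mathcal T$ be the set of vectors in which each symbol $\alpha$ occurs within $\lambda^{1/4}\sqrt d$ of $d\,p_N(\alpha)$ times. By Chebyshev's inequality, $p_N^d(\mathcal T)\to1$. On $\mathcal T$, and for all $i<r$,
\begin{equation}
\Big|\log\frac{p_i^d}{p_N^d}\Big|\le d\,D(p_N\|p_i)+O(\lambda^{1/4})\le\sqrt\lambda. \label{eq:close}
\end{equation}

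\emph{Removing the feedback:} Condition on $(U^s,G^s)$. Through \eqref{eq:dGamma} and \eqref{eq:dK}, the inequalities \eqref{eq:cheap} are conditions on a triple $(w,g,u)$. Let $\mathcal A$ be the set of triples that satisfy them and have $u-\xi(w,g)\in\mathcal T$. It suffices to bound the probability $P(\mathcal A)$ under \eqref{eq:windowlaw}.

Draw $(\tilde W,\tilde G)$ from $\pi(w)\nu(g|w)$, independently of the chain, and define the events
\[
\mathcal A_i=\big\{(\tilde W,\tilde G,\xi(\tilde W,\tilde G)+N^{(i)})\in\mathcal A\big\},\quad 0\le i<r.
\]
On $\mathcal A$ we have $p(g\|u)\le m^{1/4-\eta}\nu(g|w)$. Together with \eqref{eq:close}, this gives
\begin{equation}
P(\mathcal A)\le m^{1/4-\eta}e^{\sqrt\lambda}\Pr(\mathcal A_i)\quad\text{for every }i<r. \label{eq:decouple}
\end{equation}

\emph{The events $\mathcal A_i$ are nearly disjoint:} Let $i<j$ and $\rho=(1-\tau)^{j-i}$. Then
\[
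\Pr(\mathcal A_i\cap\mathcal A_j)=\sum\pi(w)\nu(g|w)\,p_i^d\big(u-\xi(w,g)\big)T_\rho(u'|u),
\]
where the sum is over all $(w,g,u,u')$ such that $(w,g,u)$ and $(w,g,u')$ both lie in $\mathcal A$. For these terms, the third condition in \eqref{eq:cheap} gives
\[
\nu(g|w)\le e^\lambda\,\bar p(g)\sqrt{\phi_g(u)\phi_g(u')}.
\]
Let $\kappa=1+\rho^{c_q}$ and $\psi_g=\phi_g^{1/\kappa}$. We have
\[
\frac2\kappa-1\ge\frac{1-\rho^{c_q}}2\ge\frac{c_q\tau}2,
\]
so the first condition in \eqref{eq:cheap} gives
\[
\sqrt{\phi_g(u)\phi_g(u')}\le e^{-c_q\tau\eta\sigma/2}\,\psi_g(u)\psi_g(u').
\]
Insert these two bounds, and replace $p_i^d$ by $e^{\sqrt\lambda}p_N^d$ using \eqref{eq:close}. By \eqref{eq:dGamma} and the second condition in \eqref{eq:cheap}, the remaining sum over $w$ is at most $q^{-d}e^{\lambda^2}$. Hence
\begin{multline*}
\Pr(\mathcal A_i\cap\mathcal A_j)\le e^{\lambda+\sqrt\lambda+\lambda^2-c_q\tau\eta\sigma/2}\\
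\times\sum_g\bar p(g)\,\mathbb E[\psi_g(V)\psi_g(V')].
\end{multline*}
Since $\mathbb E[\psi_g(V)^\kappa]=\mathbb E[\phi_g(V)]=1$, inequality \eqref{eq:hyper} shows that the last sum is at most $1$. As $\tau\sigma=\Theta(\lambda^3)$, we conclude that $\Pr(\mathcal A_i\cap\mathcal A_j)\le e^{-\Omega(\lambda^3)}$.

\emph{Counting along the chain:} By Bonferroni's inequality,
\[
\sum_{i<r}\Pr(\mathcal A_i)\le1+r^2e^{-\Omega(\lambda^3)}\le2.
\]
So $\Pr(\mathcal A_i)\le2/r$ for some $i$, and \eqref{eq:decouple} gives $P(\mathcal A)\le m^{-\eta+o(1)}$. None of these bounds depends on the code, the window, or the value of $(U^s,G^s)$. This proves Lemma~\ref{lem:cheap}.

\end{document}
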